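# Finitely supported multipliers for multivariate robust stochastic dominance constraints and their optimal accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex problems with a multivariate robust second-order stochastic dominance constraint, imposed on a compact set of scalarization vectors and thresholds, under the uniform dominance condition. The known optimality conditions use a measure on this set and a worst-case distribution at each of its points. We prove that $k$ points and $k$ distributions suffice up to an error of order $k^{-\alpha}$, relative to the size of the outcomes and independently of the dimension of the decision space. If the set has dimension $d$, the outcomes lie in $\mathcal L_p$, and the densities are bounded in the dual space, then $\alpha=\max\{(p+1)/(pd),\beta\}$. Here $\beta=\min\{1/2,1/p\}$ for $p>1$ and $\beta=0$ for $p=1$. The case $p=\infty$ covers convex, weakly compact ambiguity sets without a reference measure, for bounded continuous outcomes. For $1<p<\infty$, complementarity can be kept exact at the rate $k^{-\beta}$. Both rates are optimal in the worst case over problems, for every $p$ and $d$. The exact Lagrangian conditions follow as $k\to\infty$.

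**Keywords** Multivariate stochastic order · Robust preference · Optimality conditions · Sparse multipliers · Discretization · Lower bounds

**Mathematics Subject Classification** 49K45 · 90C15 · 90C34

## 1 Introduction

Second-order stochastic dominance asks that an outcome be at least as good as a benchmark for every risk-averse decision maker. Dentcheva and Ruszczyński [1] used this requirement as a constraint and identified its Lagrange multiplier with a utility function. They later treated random vectors through linear scalarization [2] and allowed the distribution to be ambiguous [3]. Noyan and Rudolf [4] enlarged the class of scalarizations to min-biaffine functions.

Chen, Mei and Liu [5] brought these extensions together. Their Theorem 4.1 gives necessary and sufficient optimality conditions for convex problems in Banach spaces. Its multiplier is a measure on a compact set $K$ of scalarization vectors and thresholds, together with a worst-case distribution for every point of $K$. The theorem does not say how much of this infinite object is needed.

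Finite descriptions are known in special cases. For finite probability spaces and polyhedral scalarization sets, the constraint has a finite representation whose size grows with the number of scenarios [4,6]. Dentcheva and Wolfhagen [7] refined the multivariate conditions by means of atomic measures. The Carathéodory argument behind such reductions gives a number of atoms that grows with the dimension of the decision. For robust constraints, discretizations are studied in [5,8,9]. A grid of $k$ points in a $d$-dimensional set $K$ guarantees an error of order $k^{-1/d}$.

This paper strengthens [5, Theorem 4.1] in three respects. Firstly, with no additional assumption, we characterize optimality by multipliers with $k$ terms and error of order $k^{-\alpha}$, where

$$
\alpha=\max\Big\{\frac{1+1/p}{d},\ \beta\Big\},\qquad
\beta=\begin{cases}\min\{1/2,\,1/p\},&1<p\le\infty,\\ 0,&p=1.\end{cases}\tag{1}
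$$

The limit $k\to\infty$ returns the exact conditions. Secondly, for bounded continuous outcomes we admit convex, weakly compact ambiguity sets that have no dominating measure. These include the moment sets of [5, Section 5]. Thirdly, we show that $\alpha$ is the best worst-case exponent for all $p$ and $d$, even if one counts only the distributions or only the points of $K$. To our knowledge, no optimal rate for these multipliers was known.

Several tools are borrowed. The exponent $\beta$ comes from Maurey's sampling lemma [10], whose rates in $\mathcal L_q$ are studied in [11]. Lemma 2.1 is the approximation argument of Dudley [12] and Bronshteyn and Ivanov [13], written with Minty's parametrization [14]. The new steps are a truncation that makes one finite set serve all distributions at the rate $k^{-(1+1/p)/d}$, and the matching lower bound. For ridge mixtures without ambiguity, sampling and geometry combine to give the exponent $1/2+3/(2d)$, as shown by Matoušek [15] and Siegel [16]. Our lower bound shows that robust multipliers admit no such combined gain.

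Section 2 collects notation and approximation lemmas. Section 3 reduces the dominance relation to finitely many points. Section 4 proves the optimality conditions, Section 5 treats discretization and sharpness, and Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and order vectors componentwise. Let $1\le p\le\infty$ and $1/p+1/q=1$.

For $p<\infty$, $\mathcal L_p^m$ is the space of $p$-integrable random vectors on $(\Omega,\mathcal F,P_0)$, normed by $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Here $\mathbb E$ is expectation under $P_0$. For outcomes with $p=\infty$, we take $\Omega$ to be a metric space and $\mathcal L_\infty^m$ to be the bounded continuous maps with the supremum norm. The superscript is dropped when $m=1$.

Let $\theta(c,x)=\min_{1\le t\le T}A_t(c,x)$, where each $A_t$ is affine in $c\in\mathbb R^m$ and affine in $x\in\mathbb R^m$. For $\tau=(c,\eta)$ put

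$$\psi_\tau(x)=(\eta-\theta(c,x))_+ .$$

This function is convex in $\tau$ and convex in $x$. Let $K\subset\mathbb R^{m+1}$ be nonempty and compact, of diameter $D$, and contained in an affine subspace of dimension $d\ge1$. It plays the role of the graph of the multifunction in [5]. Fix $\ell>0$ such that

$$
|\psi_\tau(x)-\psi_\tau(x')|\le \ell|x-x'|\quad(\tau\in K),\qquad
|\psi_\tau(x)-\psi_{\tau'}(x)|\le \ell(1+|x|)|\tau-\tau'| .\tag{2}
$$

**Assumption 2.1** For $(c,\eta)\in K$, the function $\theta(c,\cdot)$ is nondecreasing.

We identify the affine subspace isometrically with $\mathbb R^d$, placing the origin in $K$. Thus $|\tau|\le D$ on $K$.

**Lemma 2.1** *Let $F:K\to\mathbb R$ be continuous and $0<h\le1$. There is a set $V\subset K$ of at most $((5+4D)/h)^d$ points such that*

$$\max_{\tau\in V}\{u\cdot\tau-F(\tau)\}\ge\max_{\tau\in K}\{u\cdot\tau-F(\tau)\}-h^2/4\qquad\text{whenever }|u|\le2+D .$$

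*Proof* For each such $u$, choose a maximizer $\tau(u)$ over $K$. Take a maximal family $u_1,u_2,\dots$ for which the points $u_i+\tau(u_i)$ are more than $h$ apart. These points lie in a ball of radius $2+2D$, so a volume comparison bounds their number by $(1+4(1+D)/h)^d\le((5+4D)/h)^d$. Let $V$ consist of the points $\tau_i=\tau(u_i)$.

Given $u$, write $\tau=\tau(u)$ and choose $i$ with $|(u-u_i)+(\tau-\tau_i)|\le h$. Since $\tau_i$ is a maximizer for $u_i$,

$$[u\cdot\tau-F(\tau)]-[u\cdot\tau_i-F(\tau_i)]\le(u-u_i)\cdot(\tau-\tau_i)\le h^2/4 .$$

The last step uses $a\cdot b\le|a+b|^2/4$. □

**Lemma 2.2** (Maurey) *Let $1<p<\infty$, and let $\mathcal A\subset\mathcal L_q^m$ consist of elements of norm at most $R$. For every $W$ in the closed convex hull of $\mathcal A$ and every $k\ge1$, there are $W_1,\dots,W_k\in\mathcal A$ with*

$$\Big\|W-\frac1k\sum_iW_i\Big\|_q\le C_pRk^{-\beta},$$

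*where $C_p$ depends only on $p$.*

*Proof* Approximate $W$ within $Rk^{-\beta}$ by a finite convex combination $W'$. Draw $W_1,\dots,W_k$ independently according to its weights. By symmetrization and the Khintchine–Kahane inequality, the mean of $\|W'-k^{-1}\sum_iW_i\|_q$ is at most a constant depending on $q$ times the mean of $k^{-1}\|(\sum_i|W_i|^2)^{1/2}\|_q$. This last norm is at most $Rk^{1/2}$ if $q\ge2$, and at most $Rk^{1/q}$ if $q\le2$. □

We also use Fan's minimax theorem [17] in the following form. Let $\mathcal X$ be compact Hausdorff and $\mathcal Y$ convex. Let $\Psi:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous in its first argument and convex in its second. Suppose that every convex combination of two functions $\Psi(x,\cdot)$ and $\Psi(x',\cdot)$ equals some $\Psi(x'',\cdot)$. Then $\max_{\mathcal X}\inf_{\mathcal Y}\Psi=\inf_{\mathcal Y}\max_{\mathcal X}\Psi$.

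## 3 Finite reduction of multivariate robust stochastic dominance

Fix a benchmark $Y\in\mathcal L_p^m$ and a nonempty set $\mathcal Q$ of probability measures.

**Assumption 3.1** The set $\mathcal Q$ is convex. If $p<\infty$, its members have densities $\zeta=dP/dP_0$ that form a weak* compact subset of the dual of $\mathcal L_p$, with $\|\zeta\|_q\le B$. If $p=\infty$, it is compact for weak convergence of measures, and we set $B=1$.

For $1<p<\infty$, this just says that the densities form a convex, closed and bounded set. Define

$$
g(X;\tau,P)=\mathbb E_P[\psi_\tau(X)-\psi_\tau(Y)],\qquad v(X)=\max_{(\tau,P)\in K\times\mathcal Q}g(X;\tau,P),
$$

$$N(X)=B\ell\,(1+\|X\|_p+\|Y\|_p).$$

By (2), $g$ is $2N(X)$-Lipschitz in $\tau$, uniformly in $P$. It is also continuous in $P$. Hence it is continuous on $K\times\mathcal Q$, and the maximum is attained. The functional $v$ is convex, nonincreasing and $B\ell$-Lipschitz. The inequality $v(X)\le0$ is the dominance relation of [5] on $K$.

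**Proposition 3.1** *For every $k\ge1$ there is a set $V\subset K$ of at most $k$ points such that, for all $X\in\mathcal L_p^m$ and $P\in\mathcal Q$,*

$$
\max_{\tau\in K}g(X;\tau,P)\le\max_{\tau\in V}g(X;\tau,P)+\varepsilon_kN(X),\tag{3}
$$

*where $\varepsilon_k=2(1+D)(5+4D)^2\,k^{-(1+1/p)/d}$.*

*Proof* Put $h=(5+4D)k^{-1/d}$ and $N=N(X)$. It suffices to obtain an error of at most $2(1+D)Nh^{1+1/p}$.

If $h>1$, a single point gives an error of at most $2DN$. If $h\le1$ and $p=\infty$, a maximal $h$-separated subset of $K$ has at most $k$ points and gives an error of at most $2Nh$. So assume $h\le1$ and $p<\infty$. Set

$$b=\ell(1+|Y|),\qquad A=B\|b\|_p,\qquad w=B\,(b/\|b\|_p)^{p-1}.$$

Then $\mathbb E[wb]=A\le N$. Let $V$ be the set given by Lemma 2.1 for

$$F(\tau)=A^{-1}\mathbb E[w\psi_\tau(Y)]+|\tau|^2/2 .$$

It has at most $k$ points and does not depend on $X$ or $P$.

Fix $X$ and $P$, let $\zeta$ be the density of $P$, and put $r=(N/A)h^{-1/q}\ge1$. The identity $\zeta=rw-(rw-\zeta)_++(\zeta-rw)_+$ gives

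$$g(X;\tau,P)=\Gamma(\tau)-r\,\mathbb E[w\psi_\tau(Y)]-\Theta(\tau),$$

where

$$\Gamma(\tau)=\mathbb E[\zeta\psi_\tau(X)]+\mathbb E[(rw-\zeta)_+\psi_\tau(Y)],\qquad
\Theta(\tau)=\mathbb E[(\zeta-rw)_+\psi_\tau(Y)] .$$

The function $\Gamma$ is convex on $\mathbb R^d$, with Lipschitz constant at most $N+rA\le2rA$.

The function $\Theta$ is $rAh$-Lipschitz. Indeed, it vanishes if $p=1$. If $p>1$, then $(p-1)(q-1)=1$ and $r^{-q}\le h$, so

$$\mathbb E[b(\zeta-rw)_+]\le r^{1-q}\,\mathbb E[b\,w^{1-q}\zeta^q]
=r^{1-q}B^{1-q}\|b\|_p\,\mathbb E[\zeta^q]\le r^{1-q}A\le rAh .$$

Let $\tau^*$ maximize $g(X;\cdot,P)$ over $K$, and take $u_0\in\partial\Gamma(\tau^*)$. Put $u=u_0/(rA)+\tau^*$, so that $|u|\le2+D$. For $\tau\in K$ we have

$$\Gamma(\tau)-\Gamma(\tau^*)\ge u_0\cdot(\tau-\tau^*),\qquad
\Theta(\tau)-\Theta(\tau^*)\le \frac{rA}{2}\big(|\tau-\tau^*|^2+h^2\big).$$

Together these yield

$$g(X;\tau,P)-g(X;\tau^*,P)\ge rA\Big([u\cdot\tau-F(\tau)]-[u\cdot\tau^*-F(\tau^*)]-h^2/2\Big).$$

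By Lemma 2.1, some $\tau\in V$ makes the right-hand side at least $-rAh^2=-Nh^{1+1/p}$. □

The next statement is a form of the classical rule for the subdifferential of a maximum [18]. We include its short proof.

**Proposition 3.2** *Let $1<p<\infty$ and $X\in\mathcal L_p^m$. Let $\mathcal A(X)$ be the set of products $\zeta\lambda$ obtained as follows: $(\tau,P)$ attains $v(X)$, $\zeta=dP/dP_0$, and $\lambda$ is a measurable selection of $\partial\psi_\tau(X(\omega))$. Then $\partial v(X)$ is contained in the closed convex hull of $\mathcal A(X)$. Every element of $\mathcal A(X)$ has norm at most $B\ell$ in $\mathcal L_q^m$.*

*Proof* The norm bound follows from (2). Fix $W\in\mathcal L_p^m$ and $t_n\downarrow0$, and let $(\tau_n,P_n)$ attain $v(X+t_nW)$. By reflexivity, a subsequence converges to some $(\tau,P)$. By continuity, this pair attains $v(X)$. For $t_n\le t$, convexity gives

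$$\frac{v(X+t_nW)-v(X)}{t_n}\le\frac{g(X+tW;\tau_n,P_n)-g(X;\tau_n,P_n)}{t}.$$

Letting $n\to\infty$ and then $t\downarrow0$, we obtain $v'(X;W)\le\mathbb E_P[\psi_\tau'(X;W)]$.

Among the affine pieces of $\psi_\tau$ active at $X(\omega)$, choose the first with the largest slope along $W(\omega)$. Call its gradient $\lambda(\omega)$. Then $v'(X;W)\le\mathbb E[\zeta\lambda\cdot W]$. Since $W$ is arbitrary, the separation theorem proves the inclusion. □

## 4 Optimality conditions with finitely many multipliers

Consider the problem

$$
\min_{z\in Z_0}\ f(z):=\phi(H(z))\quad\text{s.t.}\quad g(G(z);\tau,P)\le0\quad\forall(\tau,P)\in K\times\mathcal Q .\tag{4}
$$

This is problem (14)–(15) of [5].

**Assumption 4.1** The set $Z_0$ is a convex subset of a vector space. The maps $G:Z_0\to\mathcal L_p^m$ and $H:Z_0\to\mathcal L_p$ are concave. The functional $\phi:\mathcal L_p\to\mathbb R$ is convex, continuous and nonincreasing.

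**Definition 4.1** The *uniform dominance condition* holds if $v(G(\tilde z))=-\sigma<0$ for some $\tilde z\in Z_0$.

**Definition 4.2** A *$k$-term multiplier* is a list of triples $(a_i,\tau_i,P_i)\in\mathbb R_+\times K\times\mathcal Q$, $i=1,\dots,k$. Its Lagrangian is

$$L(z)=f(z)+\sum_{i=1}^ka_i\,g(G(z);\tau_i,P_i).$$

It is *exactly complementary* at $\hat z$ if $a_i\,g(G(\hat z);\tau_i,P_i)=0$ for all $i$.

**Theorem 4.1** *Let Assumptions 2.1, 3.1 and 4.1 and the uniform dominance condition hold. Let $\hat z$ solve (4), and put $\Lambda=(f(\tilde z)-f(\hat z))/\sigma$. There is a constant $C$, depending only on $p$ and $D$, such that the following hold for every $k\ge1$.*

*(i) There is a $k$-term multiplier with $\sum_ia_i\le\Lambda$ such that*

$$
L(z)\ge f(\hat z)-C\Lambda\,\big[N(G(z))+N(G(\hat z))\big]\,k^{-\alpha}\qquad\forall z\in Z_0 .\tag{5}
$$

*(ii) If $1<p<\infty$, there are an exactly complementary $k$-term multiplier with $\sum_ia_i\le\Lambda$, a subgradient $S\in\partial\phi(H(\hat z))$, and measurable selections $\lambda_i(\omega)\in\partial\psi_{\tau_i}(G(\hat z)(\omega))$ such that, for all $z\in Z_0$,*

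$$
\langle S,H(z)-H(\hat z)\rangle+\sum_{i=1}^ka_i\,\mathbb E_{P_i}\big[\lambda_i\cdot(G(z)-G(\hat z))\big]\ge-C\Lambda B\ell\,\|G(z)-G(\hat z)\|_p\,k^{-\beta}.\tag{6}
$$

*Conversely, a feasible point $\hat z$ is optimal if the conclusion of (i) or of (ii) holds, with fixed constants, for arbitrarily large $k$.*

*Proof* **Step 1: an exact penalty.** Suppose that $v(G(z))=t>0$. Then $(\sigma z+t\tilde z)/(\sigma+t)$ is feasible, so $(\sigma+t)f(\hat z)\le\sigma f(z)+tf(\tilde z)$. This means $f(z)+\Lambda t\ge f(\hat z)$. Since $v$ is nonincreasing, we conclude that

$$
f(z)+\Lambda\,v(X)_+\ge f(\hat z)\qquad\text{whenever }z\in Z_0,\ X\le G(z).\tag{7}
$$

**Step 2: the exponent $(1+1/p)/d$.** List the set $V$ of Proposition 3.1 as $\tau_1,\dots,\tau_k$, with repetitions if necessary. Let

$$\mathcal X=\Big\{a\in\mathbb R_+^k:\sum_ia_i\le\Lambda\Big\}\times\mathcal Q^k,\qquad
\mathcal Y=\{(z,X)\in Z_0\times\mathcal L_p^m:X\le G(z)\},$$

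$$\Psi=f(z)+\sum_ia_i\,g(X;\tau_i,P_i)+\Lambda\varepsilon_kN(X).$$

The set $\mathcal X$ is compact and $\mathcal Y$ is convex. The function $\Psi$ is continuous on $\mathcal X$ and convex on $\mathcal Y$. It is affine in the measures $a_iP_i$, and these range over a convex set because $\mathcal Q$ is convex. So Fan's theorem applies.

By (3) and (7), $\max_{\mathcal X}\Psi\ge f(\hat z)$ at every point of $\mathcal Y$. Hence a single element of $\mathcal X$ satisfies $\Psi\ge f(\hat z)$ on all of $\mathcal Y$. Taking $X=G(z)$ proves (5) with the exponent $(1+1/p)/d$.

**Step 3: proof of (ii).** Write $\hat X=G(\hat z)$. The set

$$E=\{(X,U):X\le G(z),\ U\le H(z)\text{ for some }z\in Z_0\}$$

is convex. By (7) and the monotonicity of $\phi$, the pair $(\hat X,H(\hat z))$ minimizes the continuous convex function $\phi(U)+\Lambda v(X)_+$ over $E$. Therefore there are $S\in\partial\phi(H(\hat z))$, $a\in[0,\Lambda]$ and $W\in\partial v(\hat X)$, with $a\,v(\hat X)=0$, such that

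$$\langle S,H(z)-H(\hat z)\rangle+a\langle W,G(z)-\hat X\rangle\ge0\qquad\forall z\in Z_0 .$$

Proposition 3.2 and Lemma 2.2 provide $\zeta_i\lambda_i\in\mathcal A(\hat X)$ with

$$\Big\|W-\frac1k\sum_i\zeta_i\lambda_i\Big\|_q\le C_pB\ell k^{-\beta}.$$

Take the associated pairs $(\tau_i,P_i)$ and the weights $a_i=a/k$. These pairs attain $v(\hat X)$, so the multiplier is exactly complementary. Hölder's inequality gives (6).

**Step 4: conclusion.** By the subgradient inequalities and exact complementarity, $L(z)-f(\hat z)$ is at least the left-hand side of (6). Thus (6) implies (5) with the exponent $\beta$. Together with Step 2 this proves (i), since $\beta=0$ for $p\in\{1,\infty\}$.

For the converse, note that $f(z)\ge L(z)$ for every feasible $z$, and let $k\to\infty$. □

At $z=\hat z$, inequality (5) bounds the violation of complementarity. Since $L(\hat z)\le f(\hat z)$, it also says that $\hat z$ nearly minimizes $L$. Part (ii) is the linearized form (16)–(17) of [5], with a finite sum in place of the integral. The constant $C$ does not depend on $d$, $m$, $T$, the number of scenarios, or the decision space.

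**Corollary 4.1** *Under the assumptions of Theorem 4.1, there is a nonnegative Radon measure $\nu$ on $K\times\mathcal Q$, of mass at most $\Lambda$, such that*

$$f(z)+\int g(G(z);\tau,P)\,d\nu\ge f(\hat z)\quad\forall z\in Z_0,\qquad\int g(G(\hat z);\tau,P)\,d\nu=0 .$$

*Proof* Regard the multipliers in (i) as measures on the compact space $K\times\mathcal Q$, and take a weak* cluster point as $k\to\infty$. Inequality (5) passes to the limit for each $z$. The equality follows from the case $z=\hat z$ and feasibility. □

Passing to the marginal of $\nu$ on $K$ gives conditions (20)–(21) of [5]. The exact linearized conditions of that paper are obtained from these by subdifferentiation.

**Remark 4.1** Suppose that the outcomes are bounded in $\mathcal L_p^m$. For $p=2$, which covers $\chi^2$-balls, accuracy $\varepsilon$ requires $O(\varepsilon^{-2d/3})$ terms when $d\le3$, and $O(\varepsilon^{-2})$ terms in every dimension. For $p=1$ it requires $O(\varepsilon^{-d/2})$ terms. A uniform grid guarantees only $O(\varepsilon^{-d})$.

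## 5 Discretization and sharpness analysis

The set $V$ of Proposition 3.1 is built without reference to $G$, $H$ or $\phi$. It can therefore be used to discretize (4) in advance.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, suppose that $Z_0$ is a bounded subset of a normed space and that $\bar N=\sup_{z\in Z_0}N(G(z))$ is finite. Replace $K$ by $V$ in (4). Then the optimal value decreases by at most $\Lambda\bar N\varepsilon_k$. Every new feasible point lies within distance $\bar N\varepsilon_k\operatorname{diam}(Z_0)/\sigma$ of the original feasible set.*

*Proof* By (3), a new feasible point satisfies $v(G(z))\le\bar N\varepsilon_k$. Apply (7) and the convex combination used to prove it. □

We now show that neither rate in Theorem 4.1 can be improved. We first need densities whose expectations can be changed independently.

**Lemma 5.1** *For $1\le p\le\infty$ and $M\ge1$, there are a finite probability space $(\Omega',\mu)$ and probability densities $\zeta_1,\dots,\zeta_M$ on it, with $\|\zeta_j\|_q\le4$, that have the following property. For each $J\subset\{1,\dots,M\}$ there is a function $y_J\ge-1$ with $\|y_J\|_p\le2$ and*

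$$\mathbb E_\mu[\zeta_jy_J]=M^{-\beta}\mathbf 1_J(j),\qquad j=1,\dots,M .$$

*Proof* For $p\ge2$, let $\Omega'=\{0,\dots,M\}$, with $\mu(0)=1/2$ and $\mu(j)=1/(2M)$ for $j\ge1$. Take

$$\zeta_j=2M^{1/q}\mathbf 1_{\{j\}}+2(1-M^{-1/p})\mathbf 1_{\{0\}},\qquad y_J=\mathbf 1_J .$$

The stated properties follow by direct computation.

For $p<2$, let $r_1,\dots,r_M$ be independent uniform signs. Take $\zeta_j=1+r_j$ and use the Riesz product

$$y_J=\prod_{j\in J}(1+M^{-\beta}r_j)-1 .$$

Independence gives the required expectations. For $p=1$ we have $\|y_J\|_1\le2$. For $1<p<2$ we have $\|y_J\|_p^2\le\|y_J\|_2^2\le(1+1/M)^M-1<2$. □

Let $\Delta$ denote the unit simplex in $\mathbb R^d$.

**Theorem 5.1** *For every $p\in[1,\infty]$, $d\ge1$ and $k\ge1$, there is a problem (4) satisfying the assumptions of Theorem 4.1, with*

$$m=d,\qquad\theta(c,x)=c\cdot x,\qquad K=\Delta\times[0,1],$$

*finite $\Omega$, affine $G$, $H$ and $\phi$, and optimal value $0$. Its constants satisfy $\ell=1$, $D\le2$, $B\le12$ and $\Lambda\le2$, and $\|Y\|_p,\|G(z)\|_p\le7\sqrt d$. For a constant $c_d>0$ depending only on $d$, the following hold.*

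*(i) Every finite multiplier that uses at most $k$ distinct points $\tau_i$, or at most $k$ distinct measures $P_i$, has $\inf_{Z_0}L\le-c_dk^{-\alpha}$.*

*(ii) Every $k$-term multiplier that is exactly complementary at the optimal solution constructed below has $\inf_{Z_0}L\le-c_dk^{-\beta}$.*

*Proof* Take an integer $n$ with $M:=n^d\ge2k$, and index the densities of Lemma 5.1 by $j\in\{1,\dots,n\}^d$. Put $h=1/(2dn)$ and $\kappa=n^{-1/p}/(6d)$. Let $\mathbf e$ be the all-ones vector.

**Step 1: a grid in $K$.** Let $x_a$ be the $a$th unit vector for $a<d$, and let $x_d=0$. On $K$ define the coordinates $t_a(\tau)=\eta-c\cdot x_a\in[-1,1]$. Then

$$\psi_\tau(x_a+\xi\mathbf e)=(t_a(\tau)-\xi)_+\qquad(\xi\in\mathbb R).$$

Put $s_{a,i}=ih$ for $a<d$ and $s_{d,i}=(n+i)h$, where $1\le i\le n$. Write $s_j=(s_{a,j_a})_{a\le d}$.

Each $s_j$ equals $t(\tau^j)$ for a point $\tau^j\in K$. To see this, take $\eta=s_{d,j_d}$ and $c_a=\eta-s_{a,j_a}\in[0,1/d]$ for $a<d$. Call $j$ *near* $\tau$ if $\|t(\tau)-s_j\|_1<h/2$. At most one index is near any given $\tau$.

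**Step 2: the scenarios.** The decision is a function $y$ on $\Omega'$, and

$$Z_0=\{y:y\ge-1,\ \|y\|_{\mathcal L_p(\mu)}\le2\},\qquad f(y)=-\frac1M\sum_j\mathbb E_\mu[\zeta_jy].$$

We take $H(y)$ to be the constant $-f(y)$ and $\phi=-\mathbb E$. The space $\Omega$ has four parts, each of $P_0$-mass $1/4$.

- The first part is $\Omega'$, carrying $\mu/4$. Here $G=-(1+y)\mathbf e$ and $Y=-\mathbf e$, so $\psi_\tau(G)-\psi_\tau(Y)=y$.

- The second part consists of $3dn$ equally likely scenarios, three for each pair $(a,i)$. With $s=s_{a,i}$, their outcomes are $G=x_a+\xi\mathbf e$ and $Y=x_a+\xi'\mathbf e$, where
$$(\xi,\xi')=(-1,s),\quad(1,s),\quad(-1,-2-s).$$
The three values of $\psi_\tau(G)-\psi_\tau(Y)$ add up to $(t_a-s)-2(t_a-s)_+=-|t_a-s|$.

- The third part is one scenario with $G=Y=0$.

- The fourth part is one scenario with $G=0$ and $Y=-4\mathbf e$. Here $\psi_\tau(G)-\psi_\tau(Y)=-4$.

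The stated norm bounds on $G$ and $Y$ follow from these formulas.

**Step 3: the ambiguity set.** Let $P^j$ equal $\zeta_j\mu/2$ on $\Omega'$. Let it give mass $\kappa$ to each of the $3d$ scenarios belonging to the pairs $(a,j_a)$, and put its remaining mass on the third part.

On the second part, its density equals $2n^{1-1/p}$ on a set of $P_0$-mass $1/(4n)$. Hence $\|dP^j/dP_0\|_q\le8+2+2=12$. Let $\mathcal Q$ be the convex hull of $P_0$ and all the $P^j$. For $y\in Z_0$ and $\tau\in K$,

$$
g(G(y);\tau,P^j)=\tfrac12\mathbb E_\mu[\zeta_jy]-\kappa\|t(\tau)-s_j\|_1,\qquad g(G(y);\tau,P_0)\le-\tfrac12 .\tag{8}
$$

Taking $\tau=\tau^j$ shows that a feasible $y$ has $\mathbb E_\mu[\zeta_jy]\le0$ for all $j$. So $\hat y=0$ is optimal, with value $0$. The decision $y\equiv-1$ has $\sigma\ge1/2$ and $f=1$, which gives $\Lambda\le2$.

**Step 4: proof of (i).** If the multiplier uses at most $k$ points, delete every index near one of them. If it uses at most $k$ measures, write each as a convex combination of $P_0$ and the $P^j$, and delete every index whose weight exceeds $1/2$ in one of these combinations. In either case, the set $J$ of remaining indices has at least $M-k\ge M/2$ elements. Put

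$$\gamma=\min\{M^{-\beta},\kappa h/2\},\qquad y=\gamma M^\beta y_J\in Z_0 .$$

Then $f(y)\le-\gamma/2$. By (8), for any $\tau$:

- $g(G(y);\tau,P)\le-\gamma/2$ if $P=P_0$, or if $P=P^j$ with $j$ not near $\tau$;
- $g(G(y);\tau,P^j)\le\frac\gamma2\mathbf 1_J(j)$ if $j$ is near $\tau$.

In the first case, no index near a chosen point belongs to $J$. So $y$ satisfies the constraints at the chosen points for all $P\in\mathcal Q$.

In the second case, an index in $J$ has weight at most $1/2$ in each chosen measure, and at most one index is near $\tau$. So $y$ satisfies the constraints for the chosen measures at all $\tau\in K$.

Either way, $L(y)\le-\gamma/2$. Now take $n=\lceil(2k)^{1/d}\rceil$. Then $M\le2^{d+1}k$ and $n\le4k^{1/d}$. Since $\kappa h/2=n^{-1-1/p}/(24d^2)$, we obtain $\gamma/2\ge c_dk^{-\alpha}$.

**Step 5: proof of (ii).** By (8), the equality $g(G(0);\tau,P)=0$ forces $P=P^j$ and $t(\tau)=s_j$ for some $j$. An exactly complementary multiplier therefore gives positive weight to at most $k$ indices. Let $J$ be the set of all other indices. Then $L(y_J)=f(y_J)\le-M^{-\beta}/2$. This proves (ii), after decreasing $c_d$ if necessary. □

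The problem in Theorem 5.1 depends on $k$. The last result shows that the exponent $\alpha$ cannot be raised even if the constant may depend on the problem.

**Proposition 5.1** *For every $p$ and $d$ there is a single problem satisfying the assumptions of Theorem 4.1, with $\theta$ and $K$ as in Theorem 5.1, outcomes bounded in $\mathcal L_p^d$, and optimal value $0$, such that for all $k\ge1$ every $k$-term multiplier has*

$$\inf_{Z_0}L\le-c_d'\,k^{-\alpha}(\log2k)^{-4},$$

*where $c_d'>0$ depends only on $d$.*

*Proof* Mark by $(i)$ the data of the preceding construction with $n=2^i$, and put $\pi_i=1/(i(i+1))$ for $i\ge1$. Let $\Omega$ be the disjoint union of the spaces $\Omega^{(i)}$ and two further points $*$ and $\circ$, with the discrete metric.

A decision consists of a number $u\in[0,1]$ and one $y^{(i)}\in Z_0^{(i)}$ for each $i$. Keep the outcomes on each $\Omega^{(i)}$. Set $G=(u-1)\mathbf e$ and $Y=-\mathbf e$ at $*$, and $G=Y=0$ at $\circ$. Define

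$$f=2u+\sum_i\pi_i^2f^{(i)}(y^{(i)}),\qquad P_0=\tfrac13\Big(\delta_*+\delta_\circ+\sum_i\pi_iP_0^{(i)}\Big).$$

Let $\mathcal Q$ be the closed convex hull, in total variation, of $P_0$ and the measures

$$\tfrac13\big(\delta_*+(2-\pi_i)\delta_\circ+\pi_iP\big),\qquad P\in\mathcal Q^{(i)},\ i\ge1 .$$

Since $\pi_i\to0$, this set is compact in total variation. Its densities have $\mathcal L_q$ norm at most $15$. Hence Assumption 3.1 holds.

The constraint for $P_0$ is always satisfied, by (8). The others reduce to $\pi_ig^{(i)}\le u$. A feasible decision therefore has $f^{(i)}\ge-2u/\pi_i$, and so $f\ge0$. The zero decision is optimal. Taking $u=1$ and all $y^{(i)}=0$ verifies the uniform dominance condition.

Given a $k$-term multiplier, choose the least $i$ with $2^{id}\ge2k$. In block $i$, use the decision from Step 4 above for the $k$ chosen points, and set all other variables to zero. This decision satisfies the constraints at those points for all $P\in\mathcal Q$. Thus $\inf L\le-\pi_i^2\gamma^{(i)}/2$. Since $2^i\le2(2k)^{1/d}$, the bound follows. □

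## 6 Conclusion

For convex problems with multivariate robust second-order dominance constraints on a compact set, and under the uniform dominance condition, optimality is characterized by finitely supported multipliers. With $k$ terms, the best worst-case error has order $k^{-\alpha}$, with $\alpha$ given by (1). If complementarity must be exact and $1<p<\infty$, the best order is $k^{-\beta}$.

The lower bounds use specially constructed ambiguity sets, so a prescribed set, such as a particular divergence ball, may allow a faster rate. Determining those rates remains open here. So does the efficient computation of multipliers that attain the bounds.
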